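\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Alg}{\texttt{Alg}}
\newcommand{\Opt}{\texttt{Opt}}
\newcommand{\WFA}{\texttt{WFA}}

\begin{document}

\title{On the Strict Competitive Ratio of the $k$-server Problem\\
on Ultrametrics and on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well a deterministic $k$-server algorithm can do on a given metric
space when no additive constant is allowed.
The Work Function Algorithm cannot beat $2k-1$, even on the line or on
ultrametrics, but other algorithms can.
Every finite ultrametric admits a strictly $(k+o(k))$-competitive algorithm.
Over finite ultrametrics of bounded doubling constant, the optimal worst-case
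strict ratio is $k+\Theta(\log k)$.
On the line it lies between $k+\Omega(\log k)$ and $k/\ln 2+1/k$.
\end{abstract}

\section{Introduction}

The guarantee of a deterministic online algorithm \Alg{} usually has the form
$\Alg(\rho)\le c\cdot\Opt(\rho)+\beta$, where $\rho$ is any request sequence,
\Opt{} is the offline optimum, and $\beta$ does not depend on $\rho$.
Such an algorithm is \emph{$c$-competitive}, and it is \emph{strictly
$c$-competitive} if one can take $\beta=0$.

For the $k$-server problem (cf.\ \cite{BE}), the best ratio with an additive
constant does not depend on the metric space.
It is at least $k$ whenever there are more than $k$ points \cite{MMS90}.
Double Coverage attains $k$ on the line \cite{CKPV91} and on trees \cite{CL91},
and a recent preprint \cite{CKZ26} proves that the Work Function Algorithm
\cite{CL92,KP95} attains $k$ everywhere.

Emek, Fraigniaud, Korman and Ros\'en \cite{EFKR09} pointed out that additive
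constants accumulate when an algorithm is called repeatedly as a subroutine.
They proved that forbidding the constant at most doubles the ratio of the Work
Function Algorithm, and obtained the strict ratio $4k-2$.
The analysis in \cite{CKZ26} improves this to $2k-1$ (see
Section~\ref{sec:prelim}), and we know of no better bound for the line or for
ultrametrics.
On a star, the adversary familiar from online matching \cite{KP93,KMV94} forces
$2k-1$.
This leaves a question that seems not to have been raised.
Is the doubling inherent in the $k$-server problem, or can it be avoided on
spaces other than stars, perhaps by a different algorithm?

We show that it can be avoided, and that a different algorithm is needed.
On every finite ultrametric we achieve the strict ratio
$k+O(k^{2/3}\log^{1/3}k)$, so the factor of two disappears as $k$ grows.
If the doubling constant is bounded, we achieve $k+O(\log k)$, and a lower
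bound shows that the order of the second term is optimal for this class.
On the real line we achieve $k/\ln2+1/k\approx1.443k$, and the same lower bound
of $k+\Omega(\log k)$ applies.
In all three settings the worst-case strict ratio of the Work Function
Algorithm is $2k-1$.
We do not determine the second-order term for general ultrametrics, nor the
leading constant for the line.

Our algorithms are variants of Double Coverage, and our potentials are weighted
relatives of those in \cite{CKPV91,CL91}.
Unequal speeds have been used before for other purposes.
The closest work is \cite{BEJK17}, where speeds depend on the number of servers
in a subtree in order to exploit extra servers.
Speed-adjusted versions on the line appear in \cite{CKL17,LMS22}.
Here the speeds must remove the additive constant while adding little to the
ratio $k$, on trees of any depth.
The lower bounds use the averaging argument of \cite{MMS90}.

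\section{Preliminaries}\label{sec:prelim}

Let $(V,\delta)$ be a metric space and let $k\ge2$.
The online and offline servers start from the same configuration $A_0$ of $k$
distinct points; later, several servers may share a point.
The costs of serving $\rho$ are denoted by $\Alg(A_0,\rho)$ and
$\Opt(A_0,\rho)$, and a strict ratio must hold for all $A_0$ and $\rho$.
We write $D(X,Y)$ for the weight of a minimum matching between two
configurations, and $z^+=\max\{z,0\}$.
Logarithms are to base $2$ unless indicated otherwise.

An algorithm is \emph{lazy} if it moves only when the request is uncovered, and
then moves one server to it.
Postponing moves makes any algorithm lazy without increasing its cost.

The \emph{work function} $w_\rho(X)$ is the least cost of serving $\rho$ from
$A_0$ and finishing in $X$.
In configuration $A$, after serving $\rho$, the Work Function Algorithm \WFA{}
serves a request $r\notin A$ with a server $y\in A$ that minimizes
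$w_\rho(A-y+r)+\delta(y,r)$.
It is strictly $(4k-2)$-competitive on every metric space \cite{EFKR09}.
Moreover, let $\mathrm{cl}(X)$ be the sum of the pairwise distances in $X$.
Theorem~5.3 of \cite{CKZ26} states that if $X$ minimizes $w_\rho$, then
\[
\WFA(A_0,\rho)\le k\cdot\Opt(A_0,\rho)+\mathrm{cl}(A_0)-\mathrm{cl}(X)~.
\]
Since $\mathrm{cl}(A_0)-\mathrm{cl}(X)\le(k-1)D(A_0,X)\le(k-1)\Opt(A_0,\rho)$,
it follows that \WFA{} is strictly $(2k-1)$-competitive.
We use this only to see that our lower bound for \WFA{} is tight.

The space is an \emph{ultrametric} if
$\delta(x,z)\le\max\{\delta(x,y),\delta(y,z)\}$ for all $x,y,z$.
It is \emph{$\Delta$-doubling} if every closed ball can be covered by $\Delta$
closed balls of half the radius.
A finite ultrametric is the leaf set of a rooted tree in which every internal
vertex has at least two children.
The leaves have \emph{height} $0$, the length $|e|$ of an edge $e$ is the
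difference between the heights of its ends, and $\delta(x,y)$ is twice the
height of the lowest common ancestor of $x$ and $y$.
We regard edges as continuous segments.
Two distinct edges are \emph{unrelated} if neither is above the other.

\section{Strict competitiveness on ultrametrics}

This section establishes three upper bounds, with absolute constants in the
$O$-notation.

\begin{theorem}\label{thm:ultra}
Every finite ultrametric admits a deterministic strictly $c$-competitive
$k$-server algorithm, where
\begin{enumerate}
\item[(i)] $c=k+O(k^{2/3}\log^{1/3}k)$ in general;
\item[(ii)] $c=k+O(\sqrt{k\log k})$ if, for some $\tau\ge2$, the ratio of any
two nonzero distances is an integer power of $\tau$;
\item[(iii)] $c=k+O(\Delta^3\log k)$ if the ultrametric is $\Delta$-doubling.
\end{enumerate}
\end{theorem}

For bounded $k$ the theorem follows from \cite{EFKR09}, so we assume that $k$
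is large.
All three bounds come from one class of algorithms, which we call
\emph{boosted}.
Informally, the additive constant arises when \Opt{} moves its servers closer
together.
Raising the online speeds on suitable edges makes such moves cheaper to answer,
but it increases the ratio a little at every scale where it is done.
Only scales within a factor $k^{O(1)}$ of the optimal cost matter, so we
withdraw the boost from a scale once it has become negligible.

Let $\delta_{\min}$ be the least nonzero distance.
Fix $\gamma>1$ and $0<h_0\le\delta_{\min}/k^7$, and put $h_m=\gamma^mh_0$ for
$m\ge0$ and $h_{-1}=0$.
Subdivide the tree wherever an edge passes through a height $h_m$.
\emph{Band $m$} consists of the edges between heights $h_{m-1}$ and $h_m$.

The algorithm maintains $k$ virtual servers that move continuously in the tree.
When a virtual server reaches the request, its real counterpart is moved there.
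Let $U$ be the total upward distance that the virtual servers have traveled so
far.
They start at height $0$, so their total distance is at most $2U$.
By the triangle inequality, so is the real cost.
From now on, the online servers are the virtual ones.

For a point $z$ inside an edge, let $a(z)$ be the number of online servers
below $z$.
A server that passes $z$ changes $a(z)$ from $i$ to $i-1$ if it moves up, and
from $i-1$ to $i$ if it moves down.
We call $i$ the \emph{rank} of the move.
Ranks of offline moves are defined in the same way from the offline count
$x(z)$.

A boosted algorithm is specified by numbers $v_i(e)\ge1$, one for each edge $e$
and each rank $i\in\{1,\dots,k\}$.
For $e$ in band $m$, the \emph{current speed} is
\[
u_i(e)=\begin{cases}v_i(e)&\text{while }U<k^5h_m,\\ 1&\text{afterwards.}\end{cases}
\]
We refer to this change as the \emph{reset} of band $m$.
Given a request $r$, a server is \emph{active} if no other server lies on its
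path to $r$; among servers at the same position, only one is eligible.
Until some server is at $r$, all active servers move toward $r$, each at the
current speed for its edge and rank.
An inactive server stays inactive during the request, and each server passes
finitely many vertices, so the process is well defined and terminates.

\begin{observation}\label{obs:active}
Consider an instant at which all active servers are moving inside edges.
Let those moving up be on edges $e_1,\dots,e_q$, with ranks $i_1,\dots,i_q$,
and let $I=\sum_si_s$.
These edges are pairwise unrelated, and none of them is above $r$.
Either no server moves down and $I=k$, or exactly one server moves down, with
rank $I+1$, on an edge $e_0$ that is above $r$ and above $e_1,\dots,e_q$.
\end{observation}
\begin{proof}
An active server moves down exactly when it is on the path from the root to
$r$.
Only the lowest server on this path can be active, and it blocks every server
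that is not below it.
A server moving up blocks every server below it.
Finally, take any server below the one moving down, or any server at all if
none moves down.
The last server on its path to $r$ (possibly itself) is active and moves up.
Hence the server is counted in exactly one of $i_1,\dots,i_q$.
\end{proof}

Fix $A_0$, $\rho$ and a lazy optimal solution, and let $t=\Opt(A_0,\rho)$.
If $t=0$, then no online server moves, so assume that $t\ge\delta_{\min}$.
Let $a_0(e)$ and $x^*(e)$ be the numbers of offline servers below $e$ at the
start and at the end.
The offline servers travel exactly $t/2$ upward and $t/2$ downward.
In particular,
\begin{equation}\label{eq:down}
\sum_e|e|\,\bigl(x^*(e)-a_0(e)\bigr)^+\le t/2~.
\end{equation}

Call band $m$, and its edges, \emph{tiny} if $h_m\le t/k^7$, \emph{huge} if
$h_{m-1}\ge k^2t$, and \emph{middle} otherwise.
These notions are used only in the analysis.
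Band $0$ is tiny, no offline server enters a huge edge, and the number of
middle bands is at most
\[
N=\lceil9\log_\gamma k\rceil+2~.
\]
Put $\hat v_i(e)=1$ on tiny edges and $\hat v_i(e)=v_i(e)$ on middle edges.

A \emph{load function of capacity $\kappa$} assigns a number $L_i(e)\ge0$ to
each non-huge edge $e$ and each rank $i$, subject to the following.
For all pairwise unrelated non-huge edges $e_1,\dots,e_q$ and all ranks
$i_1,\dots,i_q$ with sum $I\le k$,
\begin{align}
\sum_s\bigl(L_{i_s}(e_s)+\hat v_{i_s}(e_s)\bigr)&\le\kappa~,\label{eq:cap}\\
\sum_s\bigl(L_{i_s}(e_s)+\hat v_{i_s}(e_s)\bigr)&\le L_{I+1}(e_0)~,\label{eq:load}
\end{align}
where \eqref{eq:load} is required whenever $I<k$ and $e_0$ is a non-huge edge
strictly above $e_1,\dots,e_q$.
Note that \eqref{eq:cap} gives $L_i(e)\le\kappa$ and $\kappa\ge1$.
Given a load function, define
\[
\Gamma=\sum_e|e|\Biggl(\ \sum_{a_0(e)<i\le x^*(e)}\frac{2L_i(e)}{v_i(e)}
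\ -\sum_{x^*(e)<i\le a_0(e)}2\kappa\Bigl(1-\frac1{v_i(e)}\Bigr)\Biggr)~.
\]
Huge edges contribute no terms.

\begin{lemma}\label{lem:main}
Suppose that there is a load function of capacity $\kappa$.
Let $G\ge\max\{\Gamma,0\}$ and $R=\kappa t+G+14\kappa t/k^2$.
If $R<2k^2t$, then $\Alg(A_0,\rho)\le R$.
\end{lemma}
\begin{proof}
Stop the execution when $\rho$ ends or $U$ reaches $k^2t$, whichever happens
first, and let $U^*$ be the value of $U$ at that time.
It suffices to prove $2U^*\le R$, since then $U^*<k^2t$ and all of $\rho$ has
been served.
Before the stop, no online server enters a huge edge.

We may assume that $U^*>t/k^2$, and we begin the analysis at the instant when
$U=t/k^2$.
By then all tiny bands have been reset.
Hence $1\le u_i(e)\le\hat v_i(e)$ from this instant on, and \eqref{eq:cap} and
\eqref{eq:load} hold with $u$ in place of $\hat v$.
We keep the offline servers in $A_0$ until this instant, and then let them make
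all their moves up to and including the current request.
On each later request they move first.

Define the weights
\[
\alpha_i(e)=\frac{2(\kappa-L_i(e))}{u_i(e)}~,\qquad
\beta_i(e)=\frac{2L_i(e)}{u_i(e)}~,
\]
which lie in $[0,2\kappa]$, and the nonnegative potential
\[
\Phi=\sum_e\int_e\Bigl(\sum_{x(z)<i\le a(z)}\alpha_i(e)
+\sum_{a(z)<i\le x(z)}\beta_i(e)\Bigr)\,dz~.
\]
When the analysis begins, the online servers have traveled at most $2t/k^2$
from $A_0$, so $\Phi\le4\kappa t/k^2$.
Three kinds of events change $\Phi$.

\emph{Online moves.}
We claim that $2U+\Phi$ does not increase.
Use the notation of Observation~\ref{obs:active}, with $i_0=I+1$, and write
$L_s$ and $u_s$ for $L_{i_s}(e_s)$ and $u_{i_s}(e_s)$.
The offline servers are at leaves, so $x$ is constant on each edge.
Call a server moving up \emph{good} if $x(e_s)<i_s$, and call the server moving
down \emph{good} if $x(e_0)\ge i_0$.

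Some server is good.
Otherwise at least $I$ offline servers are below $e_1,\dots,e_q$, and another
one is at $r$.
This is impossible if $I=k$, and if $I<k$ it makes the server on $e_0$ good.

A server moving up changes $\Phi$ at rate $2L_s-2\kappa$ if it is good, and at
rate $2L_s$ otherwise.
The server moving down changes $\Phi$ at rate $-2L_0$ if it is good, and at
rate $2\kappa-2L_0$ otherwise.
Thus the rate of change of $2U+\Phi$ is at most
$2\sum_{s\ge1}(L_s+u_s)-2\kappa$ if no server moves down, and at most
$2\sum_{s\ge1}(L_s+u_s)-2L_0$ if one does.
The claim follows from \eqref{eq:cap} and \eqref{eq:load}.

\emph{Resets.}
Call band $m$, and its edges, \emph{low} if $h_m\le t/k^3$.
Since $U\le k^2t$, only low bands are reset.
At any fixed height, the values of $a$ sum to at most $k$, and so do those of
$x$.
Hence resetting band $m$ increases $\Phi$ by at most
$2\kappa\cdot2k(h_m-h_{m-1})$.
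All resets together contribute at most $4\kappa t/k^2$.

\emph{Offline moves.}
Crossing $e$ with rank $i$ increases $\Phi$ by at most $|e|\alpha_i(e)$ in the
upward direction, and by at most $|e|\beta_i(e)$ in the downward direction.
Fix $e$ and $i$, and let $\nu$ be the number of such upward crossings in the
whole optimal solution.
Upward and downward crossings of rank $i$ alternate.
So the number of downward crossings is $\nu+1$ if $a_0(e)<i\le x^*(e)$, and at
most $\nu$ otherwise.
Also, $\nu\ge1$ if $x^*(e)<i\le a_0(e)$.

If $e$ is not low, then $\alpha_i(e)+\beta_i(e)=2\kappa/v_i(e)$ throughout.
Writing $[\cdot]$ for an indicator, these crossings contribute at most
\begin{equation}\label{eq:cross}
|e|\Bigl(2\kappa\nu+[a_0(e)<i\le x^*(e)]\frac{2L_i(e)}{v_i(e)}
-[x^*(e)<i\le a_0(e)]\,2\kappa\Bigl(1-\frac1{v_i(e)}\Bigr)\Bigr)~.
\end{equation}
If $e$ is low, we use $\alpha_i(e)\le2(\kappa-L_i(e))$ and
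$\beta_i(e)\le2L_i(e)$, which gives \eqref{eq:cross} with $v_i(e)$ replaced by
$1$.
The replacement adds at most $2\kappa|e|$, and only for $|x^*(e)-a_0(e)|$
values of $i$.
Over all low edges it adds at most
$2\kappa\cdot2k\cdot t/k^3=4\kappa t/k^2$.
The products $|e|\nu$ sum to $t/2$, so all offline moves together contribute at
most $\kappa t+\Gamma+4\kappa t/k^2$.

Adding up, we obtain
$2U^*\le2t/k^2+\kappa t+\Gamma+12\kappa t/k^2\le R$.
\end{proof}

It remains to choose the speeds.
Our first choice boosts the edges that have many online servers below them.

\begin{lemma}\label{lem:grid}
Suppose that every nonzero distance has the form $2h_m$, and that $N\le k$.
Let $B=\sqrt{kN}$.
The boosted algorithm with $v_i(e)=1+i/B$ is strictly
$(k+O(\sqrt{kN}))$-competitive.
\end{lemma}
\begin{proof}
Number the middle bands $1,2,\dots$ from the bottom.
Let $\ell(e)\le N$ be the number of the band of a middle edge $e$, and let
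$\ell(e)=0$ for a tiny edge.
Put
\[
g=1+1/B~,\qquad L_i(e)=(i-1)g^{\ell(e)}~,\qquad\kappa=kg^{N+1}~.
\]
On a tiny edge, $L_i(e)+\hat v_i(e)=i$.
On a middle edge,
\[
L_i(e)+\hat v_i(e)=(i-1)g^{\ell(e)}+1+i/B\le ig^{\ell(e)+1}~.
\]
This proves \eqref{eq:cap}.
By the assumption on the distances, every edge spans its whole band, so an edge
$e_0$ strictly above $e_s$ lies in a higher band.
Hence the $s$th term of \eqref{eq:load} is at most $i_sg^{\ell(e_0)}$, and
these bounds sum to $L_{I+1}(e_0)$.

Since $L_i(e)/v_i(e)\le Bg^N$, inequality~\eqref{eq:down} allows us to take
$G=Bg^Nt$.
Moreover, $g^{N+1}\le\exp(2\sqrt{N/k})=1+O(\sqrt{N/k})$.
Therefore
\[
R\le g^{N+1}(k+B+14/k)\,t=\bigl(k+O(\sqrt{kN})\bigr)t~.
\]
For large $k$ this is below $2k^2t$, and Lemma~\ref{lem:main} applies.
\end{proof}

Part (ii) of Theorem~\ref{thm:ultra} follows by taking $\gamma=\tau$ and a
suitable $h_0$, as then $N=O(\log k)$.
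For part (i), let $\epsilon=(k^{-1}\log k)^{1/3}$ and $\gamma=1+\epsilon$, and
round every nonzero distance up to the nearest value $2h_m$.
The result is an ultrametric in which distances have grown by a factor of at
most $1+\epsilon$.
Here $N=O(\epsilon^{-1}\log k)$, so running the algorithm of
Lemma~\ref{lem:grid} in the rounded space gives the strict ratio
\[
(1+\epsilon)\Bigl(k+O\bigl(\sqrt{\epsilon^{-1}k\log k}\,\bigr)\Bigr)
=k+O(k^{2/3}\log^{1/3}k)
\]
in the original space.

For part (iii), we may assume that $\Delta^3\log k\le k$, since otherwise the
bound $4k-2$ suffices.
We now boost every edge that is near many initial servers.
Take $\gamma=2$, without rounding.
For an edge $e$ in band $m$, let $n(e)$ be the number of points of $A_0$ within
distance $2h_{m+2}$ of a leaf below $e$; the choice of leaf does not matter.
For every rank $i$, put
\[
v_i(e)=v(e)=1+2n(e)/k~.
\]

\begin{proposition}\label{prop:sum}
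For every band $m\ge1$, the sum of $v(e)-1$ over its edges is at most
$4\Delta^3$.
\end{proposition}
\begin{proof}
Fix a point of $A_0$.
The edges $e$ of band $m$ for which it is counted in $n(e)$ form a forest.
The leaves of this forest correspond to distinct closed balls of radius
$2h_{m-1}$ inside one ball of radius $2h_{m+2}=8\cdot2h_{m-1}$.
Balls of equal radius in an ultrametric are equal or disjoint, so there are at
most $\Delta^3$ leaves.
Every vertex of the forest other than a root or a leaf has at least two
children, so there are at most $2\Delta^3$ edges.
Thus the values $n(e)$ in the band sum to at most $2\Delta^3k$.
\end{proof}

The next proposition says that the gain on the edges that \Opt{} leaves pays
for the crowding on the edges that it enters.

\begin{proposition}\label{prop:gain}
We have
\[
\sum_e|e|\sum_{a_0(e)<i\le x^*(e)}\frac{2(i-1)}{v(e)}
\ \le\ \sum_e|e|\,\bigl(a_0(e)-x^*(e)\bigr)^+\,2k\Bigl(1-\frac1{v(e)}\Bigr)~.
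\]
\end{proposition}
\begin{proof}
Take a minimum matching from $A_0$ to the final offline configuration, and view
its pairs as directed paths in the tree.
No edge is used in both directions, since otherwise exchanging two destinations
would shorten the matching.
So $(a_0(e)-x^*(e))^+$ paths go up through $e$, and $(x^*(e)-a_0(e))^+$ paths go
down.
For a path $\pi$, let $n_\pi$ be the number of points of $A_0$ below its highest
vertex.

Order the paths that go down through $e$ by the height of their highest
vertices, lowest first, and assign the term $i=a_0(e)+j$ to the $j$th path
$\pi$.
The origins of the first $j$ paths are below the highest vertex of $\pi$, and
they are not below $e$.
Hence $i\le n_\pi$.

Now fix a path $\pi$ whose highest vertex has height $H>0$, and put
$u=1+2n_\pi/k\le3$.
If an edge $e$ of $\pi$ in band $m$ contains a point of height at least $H/4$,
then $h_{m+2}\ge H$, so $n(e)\ge n_\pi$ and $v(e)\ge u$.
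The descending half of $\pi$ therefore contributes at most
\[
2n_\pi\Bigl(\frac H4+\frac{3H}{4u}\Bigr)=\frac{u+3}{2}\cdot\frac{n_\pi H}{u}
\le\frac{3n_\pi H}{u}
\]
to the left-hand side.
Its ascending half contributes at least
$\frac{3H}4\cdot2k(1-1/u)=3n_\pi H/u$ to the right-hand side.
Summing over the paths proves the assertion.
\end{proof}

Let $E$ be the sum of $v(e)-1$ over all middle edges, and let $E(e)$ be the
same sum over the middle edges strictly below $e$.
Proposition~\ref{prop:sum} gives $E\le4\Delta^3N=O(\Delta^3\log k)$.
Put
\[
L_i(e)=i-1+E(e)~,\qquad\kappa=k+E~.
\]
The left-hand side of \eqref{eq:cap} and \eqref{eq:load} equals
$I+\sum_s(E(e_s)+\hat v_{i_s}(e_s)-1)$.
As the edges $e_s$ are unrelated, no middle edge is counted twice.
The expression is thus at most $k+E$, and it is at most $I+E(e_0)=L_{I+1}(e_0)$
for any $e_0$ strictly above them.
So $L$ is a load function of capacity $\kappa$.

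We have $L_i(e)/v(e)\le(i-1)/v(e)+E$ and $\kappa\ge k$.
Proposition~\ref{prop:gain} and inequality~\eqref{eq:down} then give
$\Gamma\le Et$.
Since $E=O(k)$, Lemma~\ref{lem:main} applies with $G=Et$ and yields
\[
\Alg(A_0,\rho)\le\bigl(k+2E+14(k+E)/k^2\bigr)t
=\bigl(k+O(\Delta^3\log k)\bigr)\Opt(A_0,\rho)~.
\]
This completes the proof of Theorem~\ref{thm:ultra}.

\section{Strict competitiveness on the line}

On the line we use speeds that depend only on the order of the servers, with
the outer servers moving faster than the inner ones.

\begin{theorem}\label{thm:line}
The $k$-server problem on the real line has a deterministic strictly
$c$-competitive algorithm with
\[
c=\frac{2^{2/k}+1}{2^{2/k}-1}=\coth\frac{\ln2}{k}\le\frac k{\ln2}+\frac1k~.
\]
\end{theorem}

Fix numbers $0=q_0<q_1<\dots<q_k=1$, and put $v_i=q_i-q_{i-1}$.
Let $s_1\le\dots\le s_k$ be the online positions.
If an uncovered request $r$ satisfies $s_i<r<s_{i+1}$, then servers $i$ and
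$i+1$ move toward it at speeds $v_i$ and $v_{i+1}$ until one of them arrives.
If $r<s_1$ or $r>s_k$, then only server $1$ or server $k$, respectively, moves.
The order of the servers is preserved.
Define
\[
\alpha_i=\frac{q_i+q_{i-1}}{v_i}~,\qquad\beta_i=\frac{2-q_i-q_{i-1}}{v_i}~.
\]

\begin{lemma}\label{lem:line}
This algorithm is strictly $\max_i\max\{\alpha_i,\beta_i\}$-competitive.
\end{lemma}
\begin{proof}
Let $x_1\le\dots\le x_k$ be the offline positions, and let
\[
\Phi=\sum_i\bigl(\alpha_i(s_i-x_i)^++\beta_i(x_i-s_i)^+\bigr)~.
\]
This potential is nonnegative and initially zero.
The sorted matching is optimal on the line, so an offline move increases $\Phi$
by at most $\max_i\max\{\alpha_i,\beta_i\}$ times its cost.

It remains to show that the online cost plus $\Phi$ does not increase during an
online move.
When server $i$ moves right, it changes this sum at rate $2q_i-2$ if $x_i>s_i$,
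and at rate $2q_i$ otherwise.
When server $i+1$ moves left, the rate is $-2q_i$ if $x_{i+1}<s_{i+1}$, and
$2-2q_i$ otherwise.

Some offline server is at $r$.
So if $s_i<r<s_{i+1}$, then $x_i\ge r$ or $x_{i+1}\le r$, and the two rates sum
to at most $0$.
If $r>s_k$, then $x_k\ge r$ and the rate is $2q_k-2=0$.
If $r<s_1$, then $x_1\le r$ and the rate is $-2q_0=0$.
\end{proof}

The choice $q_i=i/k$ is Double Coverage, for which the lemma gives $2k-1$.
Instead, let $\theta=2^{2/k}$ and set
\[
q_i=1-\theta^{-i}\quad\text{and}\quad q_{k-i}=\theta^{-i}
\qquad\text{for }0\le i\le k/2~.
\]
For $1\le i\le k/2$ we have
$\alpha_i\le\beta_i=(\theta+1)/(\theta-1)=c$.
The symmetry $\alpha_{k+1-i}=\beta_i$, $\beta_{k+1-i}=\alpha_i$ handles the
mirrored indices.
If $k$ is odd, the middle index has
$\alpha_i=\beta_i=1/(2^{1/k}-1)\le k/\ln2\le c$.
Here and in the statement of the theorem we use
$1/z\le\coth z\le1/z+z/3$ for $z>0$.
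Theorem~\ref{thm:line} follows.

\section{Lower bounds}

Strictness is not entirely free on either kind of space.

\begin{theorem}\label{thm:lower}
Let $k$ be sufficiently large and let $m=\lfloor(\log k)/4\rfloor$.
No deterministic algorithm is strictly $(k+m/4)$-competitive on the real line.
The same holds on some $2$-doubling ultrametric with $k+1$ points.
\end{theorem}

We use the following instance, with parameters $1\le m<k$ and a small $\eta>0$.
It is a set $S$ of $k+1$ points, consisting of a \emph{cluster} $C$ of $k+1-m$
points with diameter at most $\eta$, and points $p_1,\dots,p_m$ such that
\[
4^i\le\delta(p_i,y)\le4^i+\eta\qquad\text{for all }y\in C~.
\]
On the line, take $C\subseteq[-\eta,0]$ and $p_i=4^i$.
For an ultrametric, take $p_i=4^i$, let $C$ consist of integer powers of $4$
that are at most $\eta$, and put $\delta(x,y)=\max\{x,y\}$ for $x\ne y$.
A closed ball of radius $R$ in this space is either a single point or the set
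of all points of value at most $R$.
At most one point has value in $(R/2,R]$, so the space is $2$-doubling.

Initially the servers occupy all of $S$ except one point of $C$.
A lazy algorithm always leaves exactly one point of $S$ uncovered, which we
call its \emph{hole}, and its cost is the distance that the hole travels.
The adversary always requests the online hole.
An \emph{excursion} begins when this hole leaves $C$ and ends when it returns.
Let $n$ be the number of excursions completed so far.
Let $u$ be the total length of the hole's moves between points of $C$, divided
by $k-m$.

\begin{lemma}\label{lem:average}
At any time, some offline solution for the requests so far costs at most
$u+(n+1)\eta$ and has its hole in $C$, at a point other than the one where the
online hole was most recently in $C$.
\end{lemma}
\begin{proof}
Maintain $k-m$ offline solutions whose holes are at the $k-m$ eligible points
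of $C$.
Each is set up at cost at most $\eta$, and each covers the next request.
Suppose that the online hole goes from $y\in C$ to a different point $y'\in C$,
either directly or by an excursion.
Then the solution whose hole is at $y'$ moves it to $y$.
This costs $\delta(y,y')$, which is counted in $(k-m)u$ in the first case and
is at most $\eta$ in the second.
The average cost of the solutions is thus at most $u+(n+1)\eta$.
\end{proof}

We first apply the lemma to the Work Function Algorithm.

\begin{proposition}\label{prop:wfa}
For every $k\ge2$ and $c<2k-1$, \WFA{} fails to be strictly $c$-competitive on
the line, and on some finite $2$-doubling ultrametric.
\end{proposition}
\begin{proof}
Take $m=1$.
As long as $p_1$ has not been requested, the optimal cost is at most $4+\eta$.
If \WFA{} never moves the server at $p_1$, then its cost is unbounded and we
are done.
Otherwise, consider the first request $r$ on which it does so, and let $\rho$
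be the preceding sequence.
We have $w_\rho(S-p_1)+\delta(p_1,r)\ge8$.
By Lemma~\ref{lem:average}, some $y\in C-r$ satisfies
$w_\rho(S-y)+\delta(y,r)\le u+2\eta$.
Hence $u\ge8-2\eta$, and \WFA{} pays at least $(k-1)(8-2\eta)+4$ on $\rho r$.
The ratio of this amount to $4+\eta$ tends to $2k-1$ as $\eta\to0$.
\end{proof}

A general algorithm must leave the cluster earlier than \WFA{} does.
We show that it then pays too much for visiting the points $p_i$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $T=4^{m+3}\le64\sqrt k$ and $\eta=1/(k(kT+2))$.
Assume that a lazy algorithm is strictly $c$-competitive, with
$c=k+m/4\le2k$.
We write \Alg{} and \Opt{} for the costs on the requests so far.

Every excursion costs at least $8$.
So while $u\le T+1$, Lemma~\ref{lem:average} gives
\[
8n\le\Alg\le2k\bigl(T+1+(n+1)\eta\bigr)~.
\]
It follows that $n\le kT$, that $(n+2)\eta\le1/k$, and that \Alg{} is bounded.
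Every request costs at least the minimum distance in $S$, and increases $u$ by
at most $\eta$.
Hence there is a first time at which $T\le u\le T+\eta$, and we stop there.
At that time the hole is in $C$, and
\begin{equation}\label{eq:optupper}
\Opt\le T+1/k~.
\end{equation}
At all times up to the stop, since $k$ is large,
\begin{equation}\label{eq:optlower}
\Opt\ge\frac{\Alg}{c}\ge\frac{(k-m)u}{c}\ge u-\frac{2m(T+1)}{k}\ge u-0.1~.
\end{equation}

Fix $i$, and mark the start, the stop, and the end of each excursion that
visits $p_i$.
Let $u_0\le u_1$ be the values of $u$ at two consecutive marks.
At the first mark, take the solution of Lemma~\ref{lem:average} and move its
hole to $p_i$.
Its cost is then at most $u_0+4^i+1/k$, and it pays nothing more until $p_i$ is
requested.
Just before that request, or at the stop if there is no such request, we have
$u=u_1$, because $u$ is constant during an excursion.
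By \eqref{eq:optlower},
\[
u_1-u_0\le4^i+0.2\le1.05\cdot4^i~.
\]
Therefore at least $T/(1.05\cdot4^i)-1$ excursions visit $p_i$.

An excursion whose farthest point is $p_j$ costs at least
$2\cdot4^j\ge1.5\sum_{i\le j}4^i$.
So we may charge it $1.5\cdot4^i$ for each point $p_i$ that it visits.
The total cost of the excursions is at least
\[
1.5\sum_{i=1}^m\Bigl(\frac T{1.05}-4^i\Bigr)
\ge1.5\,mT\Bigl(\frac1{1.05}-\frac1{64}\Bigr)\ge1.4\,mT~.
\]
Adding the moves inside $C$, we get $\Alg\ge(k+0.4m)T$.
On the other hand, \eqref{eq:optupper} gives $c\cdot\Opt\le(k+0.25m)T+2$.
As $0.15\,mT>2$, this is a contradiction.
\end{proof}

Combining the upper and lower bounds gives the following.

\begin{corollary}
For every fixed $\Delta\ge2$, the optimal deterministic strict ratio, in the
worst case over finite $\Delta$-doubling ultrametrics, is $k+\Theta(\log k)$.
The strict ratio of the Work Function Algorithm over the same class, and on the
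line, is exactly $2k-1$.
On the line, this ratio is not optimal for any $k\ge3$.
\end{corollary}

\end{document}
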